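\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\NSBS}{N_{\mathsf{SBS}}}
\newcommand{\kmax}{k_{\mathsf{max}}}
\newcommand{\kmin}{k_{\mathsf{min}}}

\begin{document}

\title{A Short Proof of Private Information Retrieval From Reed--Solomon Coded Caches at the Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the private information retrieval (PIR) protocol of Kumar, Graell i Amat, Rosnes, and Senigagliesi for a cellular network with a trusted macro base station. Files are cached using generalized Reed--Solomon codes that share their evaluation points and weights and have dimensions at most $\kmax$. The main theorem on this protocol states that $n\ge\kmax+T$ queries, each made of $\kmax$ subqueries, privately retrieve a file of $n-(\kmax+T-1)$ stripes when $T$ caches collude. We give a short proof for the protocol with independent random masks in different subqueries. Its only tool is polynomial interpolation, and a one-line rule replaces the algorithm that assigns stripes to caches. The proof covers every assignment that the protocol allows and needs no divisibility condition on the dimensions. We also show that the masks cannot be reused across subqueries, as they are in the arXiv description of the protocol: for $\kmax\ge2$, a single cache can then identify the requested file.
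\end{abstract}

\section{Introduction}

Private information retrieval (PIR), introduced by Chor \emph{et al.} \cite{Cho95}, lets a user download a file without disclosing which one. For data stored with an $(n,k)$ maximum distance separable (MDS) code, Tajeddine, Gnilke, and El Rouayheb \cite{Taj18} gave a protocol of rate $(n-k)/n$ for noncolluding nodes. Freij-Hollanti \emph{et al.} \cite{Fre17} obtained the rate $(n-k-T+1)/n$ against $T$ colluding nodes for generalized Reed--Solomon (GRS) codes. Their proof uses Hadamard products of codes and their duals. It distributes the downloads by means of a least common multiple, a partition into blocks, and cyclic shifts of these blocks. This approach was developed further for general linear codes in \cite{Kum17}.

The same rate follows from several schemes with different queries, designed for more general adversaries. The scheme in \cite{Taj19} uses monomial queries and decodes recursively across rounds. The one in \cite{Jia19} combines Cauchy--Vandermonde matrices with successive cancellation. The one in \cite{Zhu20} avoids successive decoding by using an array of additional evaluation points.

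Kumar \emph{et al.} \cite{Kum18} brought PIR to the wireless caching model of \cite{Bio15}, where small-cell base stations (SBSs) cache different files at different code rates. Their main theorem \cite[Th.~1]{Kum18} states that an extension of Protocol~3 of \cite{Kum17} achieves PIR with GRS codes.\footnote{All statements about \cite{Kum18} refer to the arXiv text of September 2018. We have not compared it with the journal version.} The proof uses the nesting and puncturing of GRS codes, the formula for their Hadamard product, and a greedy construction of information sets. It refers to \cite{Kum17,Fre17} for the last step of recovery and for privacy.

In this paper, we prove the theorem from one fact: a polynomial of degree less than $t$ corresponds bijectively to its values at $t$ points. With $t=\kmax+T-1$ this removes the interference, with $t=\kmax$ it recovers the file, and with $t=T$ it gives privacy. The combinatorial part reduces to the rule
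\begin{center}
\emph{in round $j$, read stripe $m$ from node $j+m-1$.}
\end{center}
Compared with \cite{Fre17}, the closest earlier proof, we need no product code, dual code, block partition, or cyclic shift. (The blocks in \cite{Fre17} serve to reduce the number of stripes, which the present theorem prescribes.) Compared with \cite{Taj19,Jia19,Zhu20}, we need no recursion and no additional evaluation points. Multiple code rates require no separate argument, and the assumption of \cite{Kum18} that the smallest dimension divides all the others disappears. The complete proof is in the appendix.

One correction is necessary. In \cite[Sec.~III-A]{Kum18}, the random masks are drawn once and used in all subqueries. Read literally, the theorem is then false for $\kmax\ge2$ (Proposition~\ref{prop:reuse}). We prove it with masks drawn anew for each subquery. This is what the privacy proof invoked in \cite{Kum18}, namely that of \cite[Th.~8]{Fre17}, assumes, and it changes neither the storage nor the communication cost.

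We claim no new protocol or rate. Cancelling the interference by means of the unperturbed responses is the method of \cite{Taj18,Fre17}, and the polynomial description of the responses appears in \cite{Taj19}. The privacy argument is that of \cite{Fre17} and goes back to Shamir \cite{Sha79}. The windows of consecutive nodes in our rule are those of \cite[App.]{Kum18}. Our contribution is to label these windows explicitly and to reduce the whole verification to interpolation.

Notation: We write $[t]=\{1,\ldots,t\}$. For a field $\K$, $\K[z]_{<t}$ is the space of polynomials over $\K$ of degree less than $t$, including zero. The indicator of a condition is $\bm 1\{\cdot\}$, and $\mathsf H(\cdot)$ denotes entropy.

\section{System Model}

We use the model of \cite{Kum18}. A macro base station (MBS) has access to files $\bm X^{(1)},\ldots,\bm X^{(F)}$, each made of $\beta$ stripes of $L$ bits. There are $\NSBS$ SBSs, and at least one file is cached in them.

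\subsection{Content Placement}

Fix distinct $\kappa_1,\ldots,\kappa_{\NSBS}\in\GF(q)$ and nonzero $v_1,\ldots,v_{\NSBS}\in\GF(q)$. A cached file $\bm X^{(a)}$ is assigned the GRS code of dimension $k_a$ formed by the words $(v_lf(\kappa_l))_l$ with $f\in\GF(q)[z]_{<k_a}$. Let $\kmin$ and $\kmax$ be the smallest and largest of these dimensions.

Each stripe of $\bm X^{(a)}$ is viewed as $k_a$ symbols of $\GF(q^{\delta_a})$, where $\delta_a=L/(k_a\log_2q)$ is assumed to be an integer. It is encoded with a generator matrix over $\GF(q)$, and SBS $l$ stores the $l$-th code symbol.

Let $\K$ be the largest of the fields $\GF(q^{\delta_a})$. We identify each of them with a subspace of $\K$ through a fixed injective $\GF(q)$-linear map. Such a map commutes with encoding. One may use the subfield inclusion when $\kmin\mid k_a$, as in \cite{Kum18}, and zero padding otherwise.

The rows of the generator matrix are weighted evaluations of a basis of $\GF(q)[z]_{<k_a}$. Taking the symbols of stripe $m$ as coefficients in this basis gives a polynomial $f_{a,m}$ that determines the stripe, and SBS $l$ stores
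\begin{equation}\label{eq:store}
c^{(a)}_{m,l}=v_lf_{a,m}(\kappa_l),\qquad f_{a,m}\in\K[z]_{<\kmax}.
\end{equation}
For a file that is not cached, we set $f_{a,m}=0$.

\subsection{File Request}

The user requests file $i$ with probability $p_i$. Independently of $i$, she is within range of $b$ SBSs with probability $\gamma_b$. She queries $n$ coordinates of the code, which we call \emph{nodes}. Of these, $\min(b,n)$ are SBSs within range, and the MBS answers for the others. The nodes are chosen and ordered independently of $i$. We condition on this choice and number them $1,\ldots,n$.

If file $i$ is not cached, the SBSs are queried in the same way, but the response of the MBS is the file itself.

\subsection{Private Information Retrieval and Problem Formulation}

The MBS is trusted, whereas up to $T\ge1$ SBSs may pool their queries. Node $l$ receives a query $\bm Q^{(l)}$ and returns a response $\bm r^{(l)}$.

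\begin{definition}
A protocol achieves PIR against $T$ colluding SBSs if, for every set $\mathcal T$ of at most $T$ queried SBSs,
\begin{subequations}
\begin{equation}\label{eq:privacy}
\mathsf H\bigl(i\mid\bm Q^{(l)},\,l\in\mathcal T\bigr)=\mathsf H(i),
\end{equation}
and, for every requested index $i$,
\begin{equation}\label{eq:recovery}
\mathsf H\bigl(\bm X^{(i)}\mid\bm r^{(1)},\ldots,\bm r^{(n)}\bigr)=0.
\end{equation}
\end{subequations}
\end{definition}

\section{Private Information Retrieval Protocol}

Throughout, $\kmax+T\le n\le\NSBS$ and
\begin{equation}\label{eq:param}
\beta=\Gamma=n-(\kmax+T-1),\qquad d=\kmax.
\end{equation}
A query consists of $d$ subqueries, one for each \emph{round}, and each round retrieves $\Gamma$ code symbols.

\subsection{Query Construction}

The deterministic part of the queries is given by a $d\times n$ array $(s_j^{(l)})$ with entries in $\{0,1,\ldots,\beta\}$, fixed independently of $i$. An entry $s_j^{(l)}=m\neq0$ means that stripe $m$ is read from node $l$ in round $j$. We call the array a \emph{schedule} if it satisfies the following conditions.
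\begin{enumerate}
\item[$\mathsf{S1.}$] Each row has exactly $\beta$ nonzero entries.
\item[$\mathsf{S2.}$] Each $m\in[\beta]$ occurs exactly $\kmax$ times, in $\kmax$ different columns.
\end{enumerate}

Fix nonzero $\bar v_1,\ldots,\bar v_n\in\GF(q)$. For each $j\in[d]$, $a\in[F]$, and $m\in[\beta]$, the user draws a uniform \emph{mask} $g_{j,a,m}\in\GF(q)[z]_{<T}$. The masks are independent of one another, of the request, and of the files. The query $\bm Q^{(l)}$ is the $d\times\beta F$ matrix whose entry in row $j$ and column $(a,m)$ is
\begin{equation}\label{eq:query}
Q^{(l)}_{j;a,m}=\bar v_l\,g_{j,a,m}(\kappa_l)+\bm 1\{a=i,\ m=s_j^{(l)}\}.
\end{equation}
As $l$ varies, the first term is a uniform codeword of the $(n,T)$ GRS code with weights $\bar v_l$. Thus \eqref{eq:query} is the query of \cite{Kum18}, except that the masks depend on $j$.

\subsection{Response Vectors}

Node $l$ returns $\bm r^{(l)}=(r_1^{(l)},\ldots,r_d^{(l)})\in\K^d$, where
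\begin{equation}\label{eq:response}
r_j^{(l)}=\sum_{a=1}^F\sum_{m=1}^{\beta}Q^{(l)}_{j;a,m}\,c^{(a)}_{m,l}.
\end{equation}

\subsection{Recovery and Privacy}

The following lemma is ordinary interpolation.

\begin{lemma}\label{lem:int}
Let $\mathbb F$ be a field containing $\GF(q)$, let $\mathcal S$ be a set of $t$ nodes, and let $w_l\in\mathbb F$, $l\in\mathcal S$, be nonzero. Then $f\mapsto(w_lf(\kappa_l))_{l\in\mathcal S}$ is a bijection from $\mathbb F[z]_{<t}$ to $\mathbb F^t$.
\end{lemma}
\begin{IEEEproof}
The map is linear between spaces of dimension $t$. It is injective because a nonzero polynomial of degree less than $t$ has fewer than $t$ roots.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let the files be cached with GRS codes as in \eqref{eq:store}, let $\kmax+T\le n\le\NSBS$, and take the parameters \eqref{eq:param}. Then
\begin{equation}\label{eq:diag}
s_j^{(l)}=\begin{cases}l-j+1&\text{if } l-j+1\in[\beta],\\0&\text{otherwise}\end{cases}
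\end{equation}
is a schedule. For this and every other schedule, the protocol \eqref{eq:query}--\eqref{eq:response} with independent masks achieves PIR against $T$ colluding SBSs.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

To confirm that Theorem~\ref{th:main} covers all instances of the protocol, we translate the terminology of \cite{Kum18}. There, one chooses a binary $d\times n$ matrix with row supports $\mathcal J_j$, and information sets $\mathcal I_1,\ldots,\mathcal I_\beta$ of the $(n,\kmax)$ storage code. With $\mathcal F_l=\{m:l\in\mathcal I_m\}$, the requirements are as follows.
\begin{enumerate}
\item[$\mathsf{C1.}$] Each $\mathcal J_j$ has size $\Gamma$.
\item[$\mathsf{C2.}$] Erasures in $\mathcal J_j$ are correctable by the code spanned by the coordinatewise products of storage codewords and mask codewords.
\item[$\mathsf{C3.}$] Column $l$ has weight $|\mathcal F_l|$.
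\end{enumerate}
The ones in column $l$ are then labelled by distinct elements $s_j^{(l)}$ of $\mathcal F_l$.

\begin{proposition}
For the codes and parameters of Theorem~\ref{th:main}, these labelled matrices are exactly the schedules.
\end{proposition}
\begin{IEEEproof}
Condition $\mathsf{C1}$ is $\mathsf{S1}$. By $\mathsf{C3}$, column $l$ lists each element of $\mathcal F_l$ once. Hence $m$ occurs once in each column of $\mathcal I_m$ and nowhere else, which gives $\mathsf{S2}$.

Conversely, given a schedule, let $\mathcal I_m$ be the set of columns containing $m$. It is an information set by Lemma~\ref{lem:int}, and $\mathsf{S2}$ gives $\mathsf{C3}$ and the distinctness of the labels. Every word of the code in $\mathsf{C2}$ has the form $(v_l\bar v_lh(\kappa_l))_l$ with $\deg h<\kmax+T-1=n-\Gamma$. By Lemma~\ref{lem:int}, it is determined by its coordinates outside $\mathcal J_j$.
\end{IEEEproof}

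The next proposition explains why the correction to the masks is needed. For $\kmax=1$ there is only one round, and the two versions of the protocol coincide.

\begin{proposition}\label{prop:reuse}
Let $\kmax\ge2$, and suppose that the same masks are used in all rounds. For any schedule, each node whose column is nonzero can determine $i$ from its own query. Hence \eqref{eq:privacy} fails if such a node is an SBS and $\mathsf H(i)>0$.
\end{proposition}
\begin{IEEEproof}
Let $s_j^{(l)}\neq0$ and choose $j'\neq j$. By $\mathsf{S2}$, $s_{j'}^{(l)}\ne s_j^{(l)}$. The masks cancel in the difference of rows $j$ and $j'$ of $\bm Q^{(l)}$. This difference equals $1$ in column $(i,s_j^{(l)})$ and vanishes in all columns $(a,m)$ with $a\neq i$, so it reveals $i$.
\end{IEEEproof}

\subsection{Example}

Take $q=8$, $L=18$, $n=\NSBS=6$, $T=2$, and two files with $k_1=2$ and $k_2=3$. These dimensions do not satisfy the divisibility condition of \cite{Kum18}. We have $\beta=2$ and $d=3$, and \eqref{eq:diag} is
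\[
\begin{pmatrix}1&2&0&0&0&0\\0&1&2&0&0&0\\0&0&1&2&0&0\end{pmatrix}.
\]
In each round, the masks contribute to the responses the weighted values of one polynomial of degree at most $3$. The four nodes marked $0$ reveal this polynomial, and subtracting it exposes a stored symbol at each of the other two nodes. The user thus obtains stripe $1$ at nodes $1,2,3$ and stripe $2$ at nodes $2,3,4$, which suffices for either file.

\section{Backhaul Rate Analysis}

The backhaul rate $\mathsf R$ is the average number of bits sent by the MBS, divided by $\beta L$. For completeness, we recall the argument of \cite[Sec.~V]{Kum18} for uniform placement, which the correction does not affect.

\begin{proposition}
If the cached files have total request probability $P$, the protocol of Theorem~\ref{th:main} has
\[
\mathsf R=1-P+\frac{P\,\kmax}{\beta\,\kmin}\sum_{b=0}^n\gamma_b(n-b).
\]
For this protocol, under a cache constraint $\sum_a1/k_a\le M$ over the cached files, every feasible placement can be replaced by one with equal dimensions and no larger $\mathsf R$.
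\end{proposition}
\begin{IEEEproof}
A file that is not cached costs $\beta L$ bits. A cached file costs $\max(n-b,0)$ responses of $\kmax L/\kmin$ bits each, which gives the formula. Raising every $k_a$ to $\kmax$ preserves $P$, $\beta$, and the cache constraint, and makes $\kmax/\kmin$ equal to $1$.
\end{IEEEproof}

\section{Conclusion}

We gave a short proof that the protocol of Kumar \emph{et al.}, with independent masks in different subqueries, achieves PIR from GRS-coded caches. The proof consists of an explicit schedule and three applications of interpolation. It applies to every schedule and requires no divisibility among the code dimensions. If the masks are reused and $\kmax\ge2$, a single spy SBS can break privacy.

\section*{Appendix\\Proof of Theorem~\ref{th:main}}

Write $k=\kmax$.

\emph{Schedule.} The array \eqref{eq:diag} places $m$ in row $j$ and column $j+m-1$, for $j\in[k]$ and $m\in[\beta]$. These columns exist because $k+\beta-1=n-T$. Each row contains $1,\ldots,\beta$ once each, and $m$ occurs once in each of the columns $m,\ldots,m+k-1$. So $\mathsf{S1}$ and $\mathsf{S2}$ hold. From now on, the schedule is arbitrary.

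\emph{Recovery.} A file that is not cached is sent by the MBS, so let file $i$ be cached. The polynomial $h_j=\sum_{a,m}g_{j,a,m}f_{a,m}$ has degree less than $k+T-1$. Substituting \eqref{eq:store} and \eqref{eq:query} into \eqref{eq:response} gives
\[
r_j^{(l)}=v_l\bar v_l\,h_j(\kappa_l)+
\begin{cases}
0&\text{if } s_j^{(l)}=0,\\
v_lf_{i,m}(\kappa_l)&\text{if } s_j^{(l)}=m\ne0.
\end{cases}
\]
By $\mathsf{S1}$, the first case holds at $n-\beta=k+T-1$ nodes, so their responses determine $h_j$ by Lemma~\ref{lem:int}. Subtracting $v_l\bar v_lh_j(\kappa_l)$ yields $v_lf_{i,m}(\kappa_l)$ whenever $s_j^{(l)}=m\neq0$. By $\mathsf{S2}$, the user obtains this value at $k$ different nodes for each $m$. As $\deg f_{i,m}<k$, Lemma~\ref{lem:int} determines every $f_{i,m}$, and hence the file. This proves \eqref{eq:recovery}.

\emph{Privacy.} It suffices to consider a set $\mathcal T$ of exactly $T$ nodes. Fix $i$. By Lemma~\ref{lem:int}, each tuple $(\bar v_lg_{j,a,m}(\kappa_l))_{l\in\mathcal T}$ is uniform on $\GF(q)^T$, and the tuples for different $(j,a,m)$ are independent. The indicators in \eqref{eq:query} add a constant to this uniform array, which therefore remains uniform. So $(\bm Q^{(l)})_{l\in\mathcal T}$ has the same distribution for every $i$, which proves \eqref{eq:privacy}.\hfill$\blacksquare$

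\end{document}
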